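# The Optimal Detection Rate for Robust Hidden Markov Models Is Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A runtime model monitor raises an alarm when observations contradict a stochastic model, with false-alarm probability at most $\alpha$ over the whole run. If the model attaches polytopic uncertainty sets to observed histories, betting on the next observation is known to be a complete method. We study finite models whose polytopic uncertainty sets belong to *hidden* states. The initial state is unknown, and an adversary who sees the hidden history resolves the uncertainty. Betting on the next observation can then be powerless, already with two hidden states.

Let a second such model describe the faulty behaviours. We prove that either the two models share a behaviour, or the least worst-case expected detection time is $(1/D+o(1))\log(1/\alpha)$ as $\alpha\to0$, for a rate $D\in(0,\infty]$. One monitor attains this time for all fault models, and it is also first-order optimal in every stationary ergodic environment. Our main result is that, for rational models, $D$ can be computed to any additive precision by linear programming. This needs no mixing, positivity or connectivity assumption, and it holds although $D>0$ is undecidable.

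## 1 Introduction

**Monitoring a Model.** A property verified on a stochastic model says little about a system that does not follow the model. A model monitor watches the deployed system for evidence of such a mismatch. Kurečka et al. [1] developed monitors for *robust* models, which allow a polytope of next-step distributions after each observed history. They proved that every valid monitor is dominated by one that multiplies fair bets on the next observation. They also built a monitor that asymptotically matches the best member of a linear family of bets.

**Uncertainty Behind the Observations.** In an interval hidden Markov model [2] or a robust partially observable MDP, the uncertainty sets belong to states that the monitor never sees. Such a model fits the framework of [1] if we list, after each observed history, all next-step distributions that it allows. This encoding is sound, but it loses information. Two predictions may each be plausible and yet require incompatible hidden explanations.

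**Motivation.** Three questions arise. Which monitors are complete when the state is hidden? How early can the best of *all* valid monitors raise an alarm? Can this time be computed from the model?

The last question is the delicate one. Long-run optimal values under partial observation are often not even approximable [3], and trace refinement between labelled MDPs is undecidable [4]. Our problem involves two adversaries with unbounded memory, one for the model and one for the fault.

### 1.1 Approach and Contributions

All results concern finite models with polytopic uncertainty sets and an unconstrained initial state.

**Betting on Hidden Paths.** We give a two-state model and a detectable environment in which every monitor that bets on the next observation has power at most $\alpha$. Completeness is restored by betting on hidden transitions and taking the least wealth over hidden paths (Theorem 1).

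**The Optimal Detection Time.** We construct one monitor, depending only on the model, that is first-order optimal among all valid monitors as $\alpha\to0$. This holds in every stationary ergodic environment (Theorem 2). It also holds in the worst case over any fault model, whose behaviours need not be stationary (Theorem 3).

**Computing the Rate.** The optimal rate $D$ is a supremum of finite-horizon values, which gives only lower bounds. We construct different finite convex programs whose values $b_n$ satisfy
$$b_n\le nD\le b_n+C$$
for an explicit constant $C$ (Theorem 4). For rational models, $D$ is therefore computable to any additive precision (Theorem 5). The algorithm is exponential in the inverse precision and triply exponential in the model size. A small change to a reduction from [4] rules out multiplicative approximation (Proposition 1).

## 2 Setup and Notation

We write $\Delta(A)$ for the distributions on a finite set $A$, $H$ for entropy, and $\mathrm{KL}$ for relative entropy. Logarithms are natural unless marked otherwise. We set $\min\varnothing=\infty$ and $1/\infty=0$. Observations come from a finite alphabet $\mathcal X$.

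### 2.1 Robust Hidden Models

A *robust hidden model* $M=(\mathcal S,U)$ has a finite state set $\mathcal S$ and a nonempty polytope $U(s)\subseteq\Delta(\mathcal X\times\mathcal S)$ for each state. It is *rational* if the polytopes are given by rational vertices.

A *run* of $M$ is a process $S_0,X_1,S_1,X_2,\dots$ in which the conditional law of $(X_{t+1},S_{t+1})$, given the whole past, lies in $U(S_t)$. The law of $S_0$ is arbitrary. We say that *nature* chooses these laws. A law on $\mathcal X^{\mathbb N}$ is *consistent* with $M$ if it is the law of the observations of a run. We write $\mathrm{Run}_n(M)$ for the laws of the first $n$ steps of runs, and $M_n$ for their marginals on $\mathcal X^n$.

Let $p^\circ_s$ be the average of the vertices of $U(s)$, and let $\eta$ be the least positive entry of these distributions. A triple $(s,x,s')$ is an *edge* if $p_s^\circ(x,s')>0$. A path $s_0x_1s_1\cdots x_ns_n$ is *feasible* if all its steps are edges.

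*Remark.* A labelled MDP is a robust hidden model, with $U(s)$ the convex hull of the moves at $s$. So is a partially observable MDP with a polytope for each state-action pair, once it is composed with a finite-state controller.

**Example 1.** The air is calm (state $0$) or gusty (state $1$). After a calm step, nature chooses the probability of a gust from $[0.1,0.9]$. After a gust, that probability is $0.1$. A binary sensor reports the new state correctly with probability $2/3$.

In the real environment, gusts are independent and have probability $3/4$. The observed law $Q$ is therefore i.i.d. with mean $7/12$.

### 2.2 Problem Statement

A *monitor* is a stopping time $\tau$ of the observations. It is *$\alpha$-valid* if $P(\tau<\infty)\le\alpha$ for every $P$ consistent with $M$.

A *fault model* is a second robust hidden model $F=(\mathcal Z,V)$ over $\mathcal X$. The best guaranteed detection time is
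$$T_\alpha(F)=\inf_{\tau\ \alpha\text{-valid}}\ \ \sup_{Q\text{ consistent with }F}\mathbb E_Q[\tau].$$
We want to determine its growth as $\alpha\to0$, attain it, and compute it.

## 3 Betting on Hidden Paths

After an observed history $h$, a betting monitor in the sense of [1] multiplies its wealth by a non-negative function of the next observation. This function must have mean at most one under $P(\cdot\mid h)$ for every consistent $P$ with $P(h)>0$. The alarm comes when the wealth reaches $1/\alpha$.

**Example 1 (continued).** Fix a history $h$. Let nature start in the calm state and use gust probability $0.1$ for $|h|$ steps. Given $h$, the current state is then calm with probability at least $9/11$. In the next step, nature can make the conditional gust probability exactly $3/4$, because $0.1+0.8\cdot\frac9{11}>\frac34$.

Thus $Q(\cdot\mid h)$ is a permitted prediction after every $h$. The wealth of any betting monitor is a supermartingale under $Q$, so its power is at most $\alpha$.

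Yet $Q$ can be detected. Every run satisfies $\Pr(S_1=1)+\Pr(S_2=1)\le1.1$, and hence $\mathbb E[X_1+X_2]\le 31/30$. The two-step bet
$$f=1+\tfrac14\left(X_1+X_2-\tfrac{31}{30}\right)$$
is therefore fair, while $\mathbb E_Q[\log f]\approx0.018>0$.

A *Viterbi monitor* chooses, for each history $h$ and state $s$, a function $e_{h,s}:\mathcal X\times\mathcal S\to[0,\infty)$ with mean at most one under every $p\in U(s)$. It keeps one wealth per hidden state:
$$W_0(s)=1,\qquad W_{t+1}(s')=\min_{s:\ (s,X_{t+1},s')\text{ is an edge}}W_t(s)\,e_{X_{1:t},s}(X_{t+1},s').$$
Here $\infty\cdot0=\infty$. It raises an alarm when $\min_sW_t(s)\ge1/\alpha$.

**Theorem 1.** *Every Viterbi monitor is $\alpha$-valid. For every $\alpha$-valid monitor, some Viterbi monitor raises its alarm no later on every observation sequence.*

## 4 The Optimal Detection Time

For a stationary law $Q$ with marginals $Q_n$, and for a fault model $F$, put
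$$a_n(Q)=\min_{P\in M_n}\mathrm{KL}(Q_n\Vert P),\qquad a_n(F)=\min_{Q'\in F_n,\ P\in M_n}\mathrm{KL}(Q'\Vert P).$$
The *detection rates* are
$$D(Q)=\sup_n\frac{a_n(Q)}n,\qquad D(F)=\sup_n\frac{a_n(F)}n.$$

### 4.1 A Universal Monitor

A *block bet* of length $m$ is a positive rational function $f$ on $\mathcal X^m$ with $\mathbb E_P[f]\le1$ for all $P\in M_m$. Enumerate the block bets as $f_1,f_2,\dots$, with lengths $m_1,m_2,\dots$. For rational $M$, this can be done effectively.

For each $i$ and each $0\le r<m_i$, a bettor skips $i+r$ observations and then applies $f_i$ to consecutive blocks. Let $W^{i,r}_t$ be the product of its payoffs on the blocks completed by time $t$. Define
$$\tau^*_\alpha=\inf\{t:\ W^{i,r}_t\ge 2^im_i/\alpha\text{ for some }i,r\}.$$
Only finitely many bettors have started at any time.

### 4.2 Performance Analysis

A *frequency limit* of $x\in\mathcal X^{\mathbb N}$ is a stationary law obtained as the limit of the word frequencies along a subsequence of prefixes of $x$.

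**Theorem 2.** *For every robust hidden model $M$, the monitor $\tau_\alpha^*$ is $\alpha$-valid, and the following hold.*

1. *A stationary $Q$ is consistent with $M$ if and only if $D(Q)=0$.*
2. *If all frequency limits of $x$ have rate greater than $c>0$, then $\tau_\alpha^*(x)\le\lceil\log(1/\alpha)/c\rceil$ for all small enough $\alpha$. In particular, if $Q$ is stationary ergodic and $D(Q)>0$, then*
$$\limsup_{\alpha\to0}\frac{\tau_\alpha^*}{\log(1/\alpha)}\le\frac1{D(Q)}\qquad Q\text{-almost surely}.$$
3. *If $Q$ is stationary ergodic and $D(Q)<c<\infty$, then*
$$\lim_{\alpha\to0}\ \sup_{\tau\ \alpha\text{-valid}}Q\bigl(\tau\le\log(1/\alpha)/c\bigr)=0.$$

**Theorem 3.** *For every fault model $F$, some stationary ergodic $Q^*$ consistent with $F$ has $D(Q^*)=D(F)$. If $D(F)=0$, then $Q^*$ is also consistent with $M$. Otherwise,*
$$\lim_{\alpha\to0}\frac{T_\alpha(F)}{\log(1/\alpha)}=\lim_{\alpha\to0}\ \sup_{Q\text{ consistent with }F}\frac{\mathbb E_Q[\tau^*_\alpha]}{\log(1/\alpha)}=\frac1{D(F)}.$$

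The proofs attach states of $M$ to the observations. Write $\Gamma_{t,u}=(S_t,X_{t+1},\dots,X_u,S_u)$ for the resulting random path. We call it an *explanation*. Its states may depend on future observations. The *cost* of an explanation of length $n$ is
$$J(\Gamma)=\min_{P\in\mathrm{Run}_n(M)}\mathrm{KL}(\mathrm{law}(\Gamma)\Vert P).$$

**Lemma 1.**

*(a) For stationary $Q$, we have $a_n(Q)/n\to D(Q)$. There is a stationary process $(X_t,S_t)_{t\in\mathbb Z}$ with observed law $Q$ and $J(\Gamma_{0,n})\le nD(Q)$ for all $n$.*

*(b) For a fault model $F$, we have $a_n(F)/n\to D(F)$. There is a stationary process $(Z_t,X_t,S_t)_{t\in\mathbb Z}$ such that $Z_0,X_1,Z_1,\dots$ is a run of $F$ and $J(\Gamma_{0,n})\le nD(F)$ for all $n$.*

## 5 Computing the Rate

To bound $D(F)$ from above, we would like to repeat a cheaply explained block forever. But the explanations of consecutive blocks need not join up. One block may end in a state from which the start of the next is unreachable. Its final state may also encode a guess about future observations, which fails when the fault restarts its strategy.

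We therefore insert random connecting words between blocks and keep track of the set of states in which the next explanation may begin.

### 5.1 Connectors

For a word $u$, let $\rho_u\subseteq\mathcal S\times\mathcal S$ contain the pairs joined by a feasible path labelled $u$. Then $\rho_{uv}=\rho_u\rho_v$, and the empty word gives the identity relation. We write $R\rho$ for the image of a set $R$ under a relation $\rho$.

A *connector* from $z$ is a run of $F$ started at $z$, together with a possibly randomised stopping time $L$. Its *outcome* is $(\rho_{X_{1:L}},Z_L)$.

**Lemma 2.** *There are polytopes $O(z)$, for $z\in\mathcal Z$, and a constant $K$ with the following properties. Every connector from $z$ of deterministic length has its outcome law in $O(z)$. Every law in $O(z)$ is the outcome law of a connector from $z$ with $\mathbb E[L]\le K$.*

*For rational models, $O(z)$ is the projection of an explicit linear system of exponential size, and $K$ is computable and at most doubly exponential in the input size.*

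### 5.2 Schemes

**Definition 1.** An *$n$-scheme* is a joint law of a set $R\subseteq\mathcal S$, a path $Y=(Z_0,X_1,\dots,X_n,Z_n)$, an outcome $(\rho,Z')$, and states $S_0,\dots,S_n$, such that:

- **(S1)** given $R$, the law of $Y$ lies in $\mathrm{Run}_n(F)$;
- **(S2)** given $(R,Y)$, the law of $(\rho,Z')$ lies in $O(Z_n)$;
- **(S3)** almost surely, $S_0\in R$ and $\Gamma_{0,n}$ is feasible;
- **(S4)** $(\{S_n\}\rho,Z')$ has the same law as $(R,Z_0)$.

Let $b_n$ be the least cost $J(\Gamma_{0,n})$ of an $n$-scheme.

Once denominators are cleared, all four conditions are linear constraints on a law on a finite set. So $b_n$ is the value of a finite convex program.

**Theorem 4.** *For all robust hidden models $M$ and $F$ and all $n\ge1$,*
$$b_n\le nD(F)\le b_n+C,\qquad C=\log\bigl(2^{|\mathcal S|+1}|\mathcal Z|\bigr)+K\log(2/\eta).$$

The second inequality comes from repeating a scheme. For the first, we must cut a scheme out of the process in Lemma 1(b). The choice $R=\{S_0\}$ can violate (S1), because $S_0$ may reveal the future. The choice $R=\mathcal S$ can violate (S4).

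We let $R$ be the set of states reachable, along the observed word, from the remote past of the explanation. This set is built from states that may depend on the future. An entropy argument shows that it nevertheless reveals nothing about the future beyond what the fault's own past does.

### 5.3 Computation

**Theorem 5.** *Given rational $M$ and $F$, one can decide whether $D(F)=\infty$. If it is finite, one can compute it within any rational additive error $\varepsilon\in(0,1)$ by linear programming. The running time is at most $2^{C'/\varepsilon}$, where $C'$ is at most doubly exponential in the size of the models.*

**Proposition 1.** *It is undecidable whether $D(F)>0$, even if $M$ is rational, its sets $U(s)$ are defined by intervals, and $F$ is the uniform i.i.d. source on four letters.*

Consequently, no algorithm approximates $D(F)$ within a multiplicative factor.

## 6 Related Work

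**Model monitoring.** Besides [1], the closest sequential result is that of Sethi et al. [5]. They obtain first-order optimal tests for composite hypotheses about fully observed ergodic Markov chains. Skurka et al. [2] use interval hidden Markov models to monitor risk, not consistency. Ramdas et al. [6] explained why supermartingales can be powerless when the null is not fork-convex. Example 1 is an instance of that phenomenon.

**Adversarial testing.** When both models have one state, $D(F)$ is the exponent in the adversarial Chernoff–Stein lemma of Brandão et al. [7]. General Stein lemmas for correlated composite hypotheses [8, 9] assume a form of permutation symmetry, which hidden-state models generally lack.

**Hidden Markov models.** Kiefer and Sistla [10] construct monitors that distinguish two fixed hidden Markov models. Darwin and Kiefer [11] express the corresponding rates through Lyapunov exponents, and they too track sets of reachable states. Protasov and Jungers [12] bound Lyapunov exponents within $O(1/n)$ for non-negative matrices without zero rows or columns. None of these works has an adversary. Proposition 1 is the reduction of Fijalkow et al. [4] with a reset added.

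**Borrowed techniques.** Theorem 1 combines the envelope argument of [6] with pathwise duality for dynamic programs [13]. The duality between bets and relative entropy is from [14], and countable families of block bets are used for i.i.d. hypotheses in [15]. Lemma 1 uses the averaging argument of process-level large deviations [16]. Lemma 2 uses the flow equations of multi-objective model checking [17]. The entropy step in Theorem 4 is an elementary relative of the invariance principle for cocycles [18].

## 7 Conclusion

For finite polytopic hidden models, the optimal detection rate exists, is attained by one monitor, and can be approximated from rational data. The optimality is first-order: we give no explicit bound on the lower-order terms of $\tau^*_\alpha$, and we do not claim that the constructions are practical. The exact complexity of approximating $D(F)$ is left open. Our optimality statements also do not cover prescribed initial states or monitors that choose the agent's actions.

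## A Proofs

### A.1 Preliminary Facts

A path law $\mu$ lies in $\mathrm{Run}_n(M)$ exactly when, for every shorter path $\gamma$ ending in a state $s$, the vector $(\mu(\gamma xs'))_{x,s'}$ lies in the cone spanned by $U(s)$. Hence $\mathrm{Run}_n(M)$ and $M_n$ are polytopes.

Convexity of the sets $U(s)$ has two further consequences. Nature may use private randomness. Also, conditionally on any event determined by the past, the remainder of a run is a run.

The cost $J$ is convex and lower semicontinuous in the path law, because it minimises $\mathrm{KL}$ over a compact convex set. The initial law and the conditional laws of a run can be chosen separately, so the chain rule gives
$$J(\Gamma_{0,n})=\sum_{k=0}^{n-1}j_k,\qquad j_k=\mathbb E\Bigl[\min_{p\in U(S_k)}\mathrm{KL}\bigl(\mathrm{law}(X_{k+1},S_{k+1}\mid\Gamma_{0,k})\,\Vert\,p\bigr)\Bigr].\tag{1}$$
The cost is finite exactly when the path is almost surely feasible. The minimum in (1) is convex in the conditional law, so forgetting an initial part of the path cannot increase its mean. Therefore
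$$J(\Gamma_{0,u})\ge J(\Gamma_{0,t})+J(\Gamma_{t,u})\qquad(0\le t\le u).\tag{2}$$
By data processing,
$$\min_{P\in M_n}\mathrm{KL}(\mathrm{law}(X_{1:n})\Vert P)\le J(\Gamma_{0,n}).\tag{3}$$

We use two classical theorems for a stationary ergodic $Q$.

- *Shannon–McMillan–Breiman:* $-\frac1N\log Q(X_{1:N})\to\lim_NH(Q_N)/N$ almost surely.
- *Kingman:* if $g\ge0$ satisfies $g(uv)\le g(u)g(v)$ for all words $u,v$, then $\frac1N\log g(X_{1:N})\to\lim_N\frac1N\mathbb E_Q[\log g(X_{1:N})]$ almost surely.

### A.2 Proof of Theorem 1

The value $\min_sW_t(s)$ is the least product of bets along a feasible path labelled $X_{1:t}$. Under a run, it is at most the product along the true path. That product is a non-negative supermartingale starting at one, so Ville's inequality gives validity.

Now let $\tau$ be $\alpha$-valid. For $|h|\le N$, let $v_N(h,s)$ be the largest probability of an alarm by time $N$, when the history is $h$ and nature continues from $s$. These values increase with $N$ to a limit $v(h,s)$. Backward induction and passage to the limit give
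$$\sum_{x,s'}p(x,s')\,v(hx,s')\le v(h,s)\qquad\text{for all }p\in U(s).$$
We have $v\le\alpha$ at the empty history, and $v=1$ once the alarm has been raised.

Set $e_{h,s}(x,s')=v(hx,s')/v(h,s)$ if $v(h,s)>0$, and $e_{h,s}=1$ otherwise. These bets are fair. A zero of $v$ propagates along every edge, so $v$ is positive along any feasible path that ends at an alarm. On such a path the product of bets telescopes to at least $1/\alpha$. ∎

### A.3 Proofs for Section 4

**Proof of Lemma 1.** We prove (b). Part (a) is identical, with $Q_N$ in place of the run of $F$.

Let $d=\liminf_Na_N(F)/N$. For each $N$, choose a run of $F$ and a law $P\in\mathrm{Run}_N(M)$ whose observed marginals attain $a_N(F)$. Draw the run of $F$, and then draw $S_{0:N}$ from $P(\cdot\mid X_{1:N})$, arbitrarily where this is undefined. This explanation has $J(\Gamma_{0,N})\le a_N(F)$.

Fix $n$. The windows $\Gamma_{t,t+n}$ split, according to $t$ modulo $n$, into $n$ families of consecutive windows. By (2),
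$$\sum_{t=0}^{N-n}J(\Gamma_{t,t+n})\le n\,a_N(F).$$

Pad the joint process arbitrarily in both directions and shift it by a uniform time in $\{0,\dots,N-1\}$. Take a weak limit along a subsequence on which $a_N(F)/N\to d$. The limit is stationary, and its length-$n$ marginal is the limit of the average law of the windows.

Since $\mathrm{Run}_n(F)$ is closed and convex, the $(Z,X)$ part of the limit is a run of $F$. Convexity and lower semicontinuity give $J(\Gamma_{0,n})\le nd$. By (3), $a_n(F)\le nd$ for every $n$. Thus $D(F)=d$, and the limit exists. ∎

**Lemma 3.** *Let $\mathcal Q\subseteq\Delta(\mathcal X^m)$ be compact and convex, and let $\beta<\min_{Q\in\mathcal Q,\,P\in M_m}\mathrm{KL}(Q\Vert P)$. Then some block bet $f$ of length $m$ has $\mathbb E_Q[\log f]>\beta$ for all $Q\in\mathcal Q$.*

**Proof.** We have $\mathrm{KL}(Q\Vert P)=\sup_g\{\mathbb E_Q[g]-\mathbb E_P[e^g]+1\}$, where $g$ ranges over real functions on $\mathcal X^m$. The expression is continuous, affine in $(Q,P)$, and concave in $g$. By Sion's minimax theorem, some $g$ satisfies
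$$\min_{Q\in\mathcal Q}\mathbb E_Q[g]-y+1>\beta,\qquad\text{where } y=\max_{P\in M_m}\mathbb E_P[e^g].$$
Since $1-y\le-\log y$, it suffices to round $e^g/y$ slightly down to positive rationals. ∎

**Proof of Theorem 2.** Under a run of $M$, each block has conditional law in $M_{m_i}$ given the past. So $W^{i,r}$, read at its block boundaries, is a supermartingale. By Ville's inequality, it reaches its threshold with probability at most $\alpha/(2^im_i)$. Summing over $i$ and $r$ proves validity.

*Part 1.* A consistent $Q$ has $a_n(Q)=0$ for all $n$. Conversely, if $D(Q)=0$, the process of Lemma 1(a) has cost zero at every length, so it is a run.

*Part 2.* It suffices to show that, for every large $t$, some bettor has $W_t^{i,r}\ge2^im_ie^{ct}$. Suppose this fails along a subsequence of times. Refine the subsequence so that the word frequencies converge to some $Q$.

Since $D(Q)>c$, Lemma 3 gives an index $i$ with $\mathbb E_Q[\log f_i]>cm_i$. Along the subsequence,
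$$\frac1t\sum_{r<m_i}\log W_t^{i,r}=\frac1t\sum_{u=i}^{t-m_i}\log f_i(x_{u+1:u+m_i})\longrightarrow\mathbb E_Q[\log f_i].$$
The largest of these $m_i$ wealths therefore eventually exceeds $2^im_ie^{ct}$, a contradiction. For ergodic $Q$, Birkhoff's theorem shows that $Q$ is almost surely the only frequency limit.

*Part 3.* Write $D=D(Q)$, and choose $\varepsilon>0$ with $D+2\varepsilon<c$. Take the process of Lemma 1(a). By stationarity and convexity, the terms $j_k$ in (1) are nondecreasing. Their averages are at most $D$, so every $j_k\le D$. The entropies $h_k=H(X_{k+1},S_{k+1}\mid\Gamma_{0,k})$ decrease to a limit $h$. Fix $k$ with $h_k\le h+\varepsilon$.

For each path $w$ of length $k$, let $p_w$ attain the minimum in (1) given $\Gamma_{0,k}=w$. If $w$ has probability zero, choose any law allowed at its last state. Consider the run in which nature remembers the last $k$ steps and plays the corresponding $p_w$. Let $P_w$ be its observed law when the initial memory is $w$.

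Let $m$ be the number of such paths, and put $g=\sum_wP_w$. The law $P=g/m$ is consistent with $M$. Conditioning on the memory after $u$ shows that $g(uv)\le g(u)g(v)$.

Compare $\Gamma_{-k,N}$ with this run started from a uniform memory. Since $H(\Gamma_{-k,N})\ge Nh$, data processing gives
$$\mathrm{KL}(Q_N\Vert P_N)\le\log m+N(j_k+h_k)-Nh\le\log m+N(D+\varepsilon).$$
By the two theorems in A.1, $\frac1N\log\frac{Q(X_{1:N})}{P(X_{1:N})}$ converges $Q$-almost surely to a constant that is at most $D+\varepsilon$. So the probability $\beta_N$ that it exceeds $D+2\varepsilon$ tends to zero.

Every $\alpha$-valid $\tau$ has $P(\tau\le N)\le\alpha$, and hence
$$Q(\tau\le N)\le\beta_N+\alpha e^{N(D+2\varepsilon)}.$$
For $N=\lfloor\log(1/\alpha)/c\rfloor$, both terms tend to zero. ∎

**Proof of Theorem 3.** On stationary laws, $Q\mapsto D(Q)$ is convex and lower semicontinuous, as a supremum of such functions. It is also concave. Indeed,
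$$\mathrm{KL}(\lambda Q'_n+(1-\lambda)Q_n''\Vert P)\ge\lambda\,\mathrm{KL}(Q_n'\Vert P)+(1-\lambda)\,\mathrm{KL}(Q_n''\Vert P)-\log2,$$
and $D$ is the limit of $a_n/n$. The same holds for the rate $D^F$ defined with $F$ in place of $M$. By Theorem 2(1), $D^F$ vanishes exactly on the stationary laws consistent with $F$.

Consider
$$\mathcal K=\{Q\text{ stationary}:\ D^F(Q)=0,\ D(Q)\le D(F)\}.$$
This set is compact and convex. It is nonempty by Lemma 1(b) and (3). Every stationary $Q$ consistent with $F$ has $D(Q)\ge D(F)$, so concavity of $D^F$ and $D$ makes $\mathcal K$ a face of the set of stationary laws.

By the Krein–Milman theorem, $\mathcal K$ has an extreme point $Q^*$. It is extreme among all stationary laws, and hence ergodic. If $D(F)=0$, it is consistent with $M$ by Theorem 2(1).

Suppose $D(F)>0$. Theorem 2(3), applied to $Q^*$, gives $\liminf T_\alpha(F)/\log(1/\alpha)\ge1/D(F)$.

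For the upper bound, fix $0<c<D(F)$. Lemma 3 gives a block bet $f_i$ with $\mathbb E_Q[\log f_i]\ge cm_i$ for all $Q\in F_{m_i}$. Under any run of $F$, the log-payoffs of bettor $(i,0)$ therefore have conditional mean at least $cm_i$. They are bounded by $B=\max|\log f_i|$.

Let $N$ be the number of blocks this bettor needs to reach its threshold. Optional stopping at $\min(N,k)$, followed by $k\to\infty$, gives $cm_i\,\mathbb E[N]\le\log(2^im_i/\alpha)+B$. Hence
$$\mathbb E[\tau^*_\alpha]\le i+\frac{\log(2^im_i/\alpha)+B}{c},$$
uniformly over the runs of $F$. Let $\alpha\to0$ and then $c\to D(F)$. ∎

### A.4 Proofs for Section 5

**Proof of Lemma 2.** Consider the MDP whose states are the pairs $g=(\rho,z')$ and whose actions at $g$ are the vertices $v$ of $V(z')$. Action $v$ draws $(x,z'')\sim v$ and moves to $(\rho\rho_x,z'')$. Call its kernel $T$, and let $g_0=(\mathrm{id},z)$. Define $O(z)$ as the set of $o$-parts of the non-negative solutions $(o,y)$ of
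$$o(g)+\sum_vy(g,v)=\mathbf 1[g=g_0]+\sum_{g',v}y(g',v)\,T(g\mid g',v).\tag{4}$$
Summing over $g$ shows that $\sum_go(g)=1$.

Take a connector of deterministic length, and write each choice of nature as a mixture of vertices. Let $y(g,v)$ be the expected total weight given to $v$ at $g$, and let $o$ be the outcome law. Then (4) holds.

Conversely, take a solution and put $m(g)=o(g)+\sum_vy(g,v)$. At $g$, stop with probability $o(g)/m(g)$ and play $v$ with probability $y(g,v)/m(g)$. If $m(g)=0$, stop. Let $\tilde T$ be the resulting substochastic kernel.

Equation (4) says that $m=\delta_{g_0}+m\tilde T$. So the vector $\sum_j\delta_{g_0}\tilde T^j$ of expected visits is at most $m$. It follows that $\mathbb E[L]\le\sum y$ and that the outcome law is at most $o$. Both laws have mass one, so they are equal.

The solution set of (4) is the convex hull of its vertices plus its recession cone. Recession directions have zero $o$-part, because $o$ is bounded. Thus every $o\in O(z)$ comes from a mixture of vertices. Take $K$ to be the largest value of $\sum y$ at a vertex, over all $z$. For rational models the system has exponential size, and Cramer's rule bounds $K$ doubly exponentially. ∎

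**Proof of Theorem 4, first inequality.** Assume $D(F)<\infty$, and take the process of Lemma 1(b). Its cost is finite, so all steps $(S_{t-1},X_t,S_t)$ are edges almost surely.

*Step 1: the reachable sets.* For $k\ge0$, define
$$R_t^k=\{S_{t-k}\}\,\rho_{X_{t-k+1:t}},\qquad R_t=\bigcup_{k\ge0}R_t^k.$$
Because the explanation is feasible, $R_t^k$ increases with $k$. As $\mathcal S$ is finite, $R_t^k=R_t$ for all large $k$, almost surely. The sets $R_t$ are jointly stationary with the process. They satisfy $S_t\in R_t$ and
$$R_{t+1}=R_t\,\rho_{X_{t+1}}.\tag{5}$$

*Step 2: the sets do not reveal the future.* Let $\mathcal G_t=\sigma(X_u,Z_u:u\le t)$. Given any finite stretch of this past ending at time $t$, the conditional law of $(X_{t+1},Z_{t+1})$ lies in $V(Z_t)$. By martingale convergence, the same holds given $\mathcal G_t$.

For $t\ge0$, equation (5) makes $R_t$ a function of $R_0$ and $X_{1:t}$. Hence
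$$H(R_t\mid\mathcal G_t)\le H(R_0\mid\mathcal G_t)\le H(R_0\mid\mathcal G_0).$$
The two ends are finite, and they are equal by stationarity. So $H(R_0\mid\mathcal G_t)$ is constant for $t\ge0$.

This means that $(X_{t+1},Z_{t+1})$ is conditionally independent of $R_0$ given $\mathcal G_t$. Its conditional law given both $R_0$ and $\mathcal G_t$ is therefore still in $V(Z_t)$. Thus, conditionally on $R_0$, the process $Z_0,X_1,Z_1,\dots$ is a run of $F$.

*Step 3: the scheme.* For $L\ge1$, take $R=R_0$, the first $n$ steps of the process, and
$$(\rho,Z')=(\rho_{X_{n+1:n+L}},Z_{n+L}).$$
Step 2 and Lemma 2 give (S1) and (S2). Step 1 gives (S3). Moreover,
$$(\{S_n\}\rho,Z')=(R_{n+L}^L,Z_{n+L})$$
has the law of $(R_0^L,Z_0)$, which converges to the law of $(R_0,Z_0)$ as $L\to\infty$.

These joint laws live on a fixed finite set, so they have a limit point. Conditions (S1)–(S3) are closed, and (S4) holds in the limit. The limit point is thus an $n$-scheme. The law of $\Gamma_{0,n}$ does not depend on $L$, so the scheme costs at most $nD(F)$. ∎

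**Proof of Theorem 4, second inequality.** Assume $b_n<\infty$. Fix an optimal scheme, write $\Gamma$ for its explanation, and let $P^*\in\mathrm{Run}_n(M)$ attain $J(\Gamma)$.

*Step 1: a run of the fault model.* Draw a label $\Lambda_1$ from the law of $(R,Z_0)$. In round $j$, nature does the following with fresh randomness.

1. It generates $Y$ step by step from its conditional law given $(R,Z_0)=\Lambda_j$. This is allowed by (S1).
2. It runs a connector of mean length at most $K$ that realises the conditional law of $(\rho,Z')$ given $(R,Y)$. One exists by (S2) and Lemma 2.
3. It privately draws $S_{0:n}$ from its conditional law given $(R,Y,\rho,Z')$, and sets $\Lambda_{j+1}=(\{S_n\}\rho,Z')$.

Each choice depends only on what has already been generated, so the concatenation is a run of $F$. By (S4) and induction, every round has the law of the scheme.

*Step 2: joining the explanations.* Let $\gamma_j$ be the explanation drawn in round $j$. By (S3), the first state of $\gamma_{j+1}$ lies in the set $\{S_n\}\rho$ of round $j$. So some feasible path $\kappa_j$, labelled by the word of the $j$-th connector, joins $\gamma_j$ to $\gamma_{j+1}$. Choose it by a fixed rule, and form the record
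$$\omega=(\gamma_1,\kappa_1,\gamma_2,\dots,\kappa_{k-1},\gamma_k).$$

Given $\Lambda_j$, the path $\gamma_j$ is independent of earlier rounds. The label takes at most $2^{|\mathcal S|}|\mathcal Z|$ values. Therefore
$$H(\omega)\ge\sum_{j=1}^kH(\gamma_j\mid\Lambda_j)\ge k\bigl(H(\Gamma)-\log(2^{|\mathcal S|}|\mathcal Z|)\bigr).\tag{6}$$

*Step 3: a run of the model.* Start $M$ in a uniform state and alternate two phases. In the first, take $n$ steps according to $P^*$ conditioned on the current state as its initial state. Use $p^\circ$ if that conditional law is undefined. In the second, toss a fair coin repeatedly: on tails take one step with $p^\circ$, and on heads end the phase.

This is a run of $M$, and its phases define a law $\tilde P$ on records. A feasible connecting path of length $\ell$ has conditional probability at least $\frac12(\eta/2)^\ell$. Also $P^*(\gamma\mid s_0)\ge P^*(\gamma)$. Hence
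$$\mathbb E[-\log\tilde P(\omega)]\le\log|\mathcal S|+k\bigl(\mathbb E[-\log P^*(\Gamma)]+\log2+K\log(2/\eta)\bigr).\tag{7}$$

*Step 4: comparison.* The right side of (7) is finite, so $H(\omega)$ is finite. Subtract (6) from (7) and use $\mathbb E[-\log P^*(\Gamma)]-H(\Gamma)=b_n$. This gives
$$\mathrm{KL}(\mathrm{law}(\omega)\Vert\tilde P)\le\log|\mathcal S|+k(b_n+C).$$

The first $kn$ observations are a function of the record. Their law lies in $F_{kn}$ under $\mathrm{law}(\omega)$, and in $M_{kn}$ under $\tilde P$. By data processing,
$$a_{kn}(F)\le\log|\mathcal S|+k(b_n+C).$$
Divide by $k$, let $k\to\infty$, and apply Lemma 1(b). ∎

**Proof of Theorem 5.** Every scheme has finite cost by (S3). By Theorem 4, $D(F)$ is finite exactly when a $1$-scheme exists. This is a linear feasibility problem, with (S2) expressed through the homogeneous form of (4).

Suppose $D(F)<\infty$. We replace the cost by a piecewise linear function. Let $P^\circ$ be the $n$-step run with a uniform initial state and kernels $p^\circ$. For a scheme with explanation law $\mu$, and for $P\in\mathrm{Run}_n(M)$, put $\bar P=(P+P^\circ)/2$. Then $\mu\le2^{k^*}\bar P$, where $k^*=\lceil\log_2(2|\mathcal S|\eta^{-n})\rceil$. Define
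$$\Phi=\sum_\gamma\ \max_{k\in\{0,\dots,k^*\}}\bigl(k\mu(\gamma)-2^k\bar P(\gamma)\bigr).$$
The minimum $\ell_n$ of $\Phi$ over schemes and over $P$ is the value of a rational linear program. We claim that
$$\mathrm{KL}(\mu\Vert\bar P)-3\log2\le\Phi\log2\le\mathrm{KL}(\mu\Vert\bar P).$$

For the upper bound, let $k(\gamma)$ be the maximisers and put $y=\mathbb E_{\bar P}[2^k]$. The Gibbs inequality gives $\mathbb E_\mu[k]\log2\le\mathrm{KL}(\mu\Vert\bar P)+\log y$. Now use $\log y\le y\log2$.

For the lower bound, take $k(\gamma)=\max\{0,\lfloor\log_2(\mu(\gamma)/\bar P(\gamma))\rfloor\}$, with $k(\gamma)=0$ where $\mu(\gamma)=0$. Then $\mathbb E_\mu[k]\ge\mathrm{KL}(\mu\Vert\bar P)/\log2-1$ and $\mathbb E_{\bar P}[2^k]\le2$.

Since $\bar P$ is a run and $\bar P\ge P/2$, the minimum of $\mathrm{KL}(\mu\Vert\bar P)$ lies in $[b_n,b_n+\log2]$. Thus $|\ell_n\log2-b_n|\le3$, and Theorem 4 yields
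$$\left|\frac{\ell_n\log2}{n}-D(F)\right|\le\frac{C+3}{n}.$$

Take $n=\lceil2(C+3)/\varepsilon\rceil$ and round the result to within $\varepsilon/2$. The program has size $2^{O(|\mathcal S|^2)}(2|\mathcal S||\mathcal X||\mathcal Z|)^{O(n)}$ times a polynomial in the input size. The time bound follows from Lemma 2 and polynomial-time linear programming. ∎

**Proof of Proposition 1.** It is undecidable whether a rational probabilistic automaton over $\{a,b\}$ has acceptance probability $A(w)\ge1/2$ for every word $w$ (see [4, Section 3]). We may assume a single initial state: check the empty word separately, then add a fresh accepting initial state that simulates the first step.

Let $M$ have the automaton's states and the alphabet $\{a,b,c,d\}$. Each state emits $a$ and $b$ with probability $1/4$ each and moves as the automaton does. It emits $c$ with probability $r$ and $d$ with probability $1/2-r$, and in both cases returns to the initial state. Nature chooses $r\in[0,1/2]$ in accepting states, and $r=0$ elsewhere. These are interval constraints.

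Given that the word $w$ has been observed since the last reset, the hidden state has the automaton's distribution after $w$.

Suppose $A(w)\ge1/2$ for all $w$. Nature starts in the initial state and uses $r=1/(4A(w))$ in accepting states. Every letter then has conditional probability $1/4$, so $D(F)=0$.

Suppose instead that $A(w)<1/2$ for some $w$. Then every consistent $P$ with $P(dw)>0$ has $P(c\mid dw)<1/4$. The uniform law is therefore outside the closed set $M_{|w|+2}$, and $D(F)>0$. ∎
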